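# Search directions based on parametric kernel functions of subquadratic growth have optimal local order 4/3 in nondegenerate Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bouali [4] proposed an infeasible interior-point method whose feasibility step comes from the kernel function with derivative $t^p-t^{p-1}$. We determine how fast such steps alone can converge when the barrier parameter and a common primal-dual step length are chosen freely at every iteration. On nondegenerate linear programs, the best Q-order that can be guaranteed from central points near the optimum is exactly $4/3$ for $p<1$ and exactly $2$ for $p=1$. For $p>1$, no order above one can be guaranteed. The same holds for all kernels with derivative $t^p-t^{-q}$, $p\ge0$, $p+q>0$. For $p<1$ we also prove an iteration lower bound. It is tight up to an additive constant for runs with small gap in which all but a bounded number of steps reduce every complementarity product by a large constant factor.

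**Keywords** Linear programming, Interior-point method, Kernel function, Order of convergence, Lower bound

## 1. Introduction

We study the linear optimization (LO) problem

$$(\mathrm P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$(\mathrm D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

The full-Newton step infeasible interior-point method (IIPM) of Roos [12] has been combined with many search directions; see [10] and, for a recent unified analysis, [9]. Bouali [4] takes the scaled direction $v^{p-1}-v^p$, $0<p\le1$, in the feasibility step, and asks about the range $p\ge1$. All these analyses give a linear rate, as do those of the feasible kernel methods in [1], [11]. The factor $n$ in Roos's bound was examined by Gu and Roos [7]. Our subject is the other factor, $\log(1/\varepsilon)$.

The bound in [4] does not depend on $p$, but many iteration counts reported there jump as soon as $p$ drops below one. For AFIRO they are $8,30,33,33$ at $p=1,0.85,0.5,0.2$. This suggests asking what the directions themselves can achieve. We therefore drop the classical centering steps, as Roos [13] did for his own method, and allow all barrier parameters and step lengths. The answer is discontinuous in $p$:

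| | $p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|
| Best order attainable on every nondegenerate problem (Definition 1) | $4/3$ | $2$ | none above $1$ |

The negative statements assume no neighborhood of the central path, and the parameters may be chosen with full knowledge of the problem.

Quadratic convergence is well known for the classical direction [16], [17]. The idea of accelerating a non-Newton direction through its step lengths is due, for primal affine scaling, to Tsuchiya and Monteiro [15]. The exponent $4/3$ also occurs, as a guarantee for a different two-step method, in Dussault [6]. Bruin, Fokkink, Gu and Roos [5] reduce primal-dual affine scaling to a scalar map by neglecting the second-order term. Our examples give an exact scalar map, in which that term is essential. Section 5 adapts the idea of parameter exclusion from one-dimensional dynamics [3], [8]. We know of no earlier superlinear rule, or matching lower bound, for the directions with $p<1$.

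Section 2 defines the steps, and Section 3 gives an algorithm attaining the orders $4/3$ and $2$. Section 4 shows that the table cannot be improved. Section 5 proves the iteration bound, and Section 6 lists what remains open.

## 2. Kernel steps for IPMs

### 2.1. The search direction

Throughout, $p\ge0$, $p+q>0$ and

$$\psi'(t)=t^p-t^{-q},\qquad \psi(1)=0.$$

The case $q=1-p$ is the family of [4], and $p=q=1$ is the logarithmic kernel. The two-parameter kernels of [2] are also included. Convexity of $\psi$ is not used. We put

$$\gamma=\frac{1-p}2,\qquad \beta=\frac{1+q}2>\gamma,\qquad \varphi(t)=t^{-\gamma}-t^{-\beta}.$$

Operations on vectors are componentwise, and $e$ is the all-one vector. For $x,s>0$ and $\mu>0$, let

$$w=xs,\quad g=\frac{x^Ts}n,\quad v=\sqrt{w/\mu},\quad r_b=b-Ax,\quad r_c=c-A^Ty-s.$$

A *kernel step* with parameters $\mu>0$, $\alpha>0$, $\theta\in[0,1]$ adds to $(x,y,s)$ the unique solution of

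$$\begin{aligned}A\Delta x&=\theta r_b,\\ A^T\Delta y+\Delta s&=\theta r_c,\\ s\Delta x+x\Delta s&=-\alpha\mu v\psi'(v)=-\alpha w\,\varphi(w/\mu).\end{aligned}\tag{1}$$

For $\alpha=1$ and $q=1-p$ this is the feasibility step of [4]. At a feasible point, $\theta$ plays no role and $\alpha$ is the step length. A *run* is a sequence of kernel steps that keeps $x,s>0$. Its $k$th iterate has products $w^k$ and normalized gap $g_k$.

If (P) and (D) are strictly feasible, then every $w>0$ is the product vector of exactly one strictly feasible triple [14]. The choice $w=\mu e$ gives the $\mu$-center. We call a problem *nondegenerate* if it has an optimal basis whose basic primal variables and nonbasic dual slacks are all positive.

**Definition 1.** *An order $\rho>1$ is attainable on a problem if there is a constant $C$ such that, from every $\mu$-center with $\mu$ small enough, some infinite run satisfies $g_{k+1}\le Cg_k^\rho$ for all $k\ge0$.*

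### 2.2. Properties of the kernel step

For $p<1$, the function $\varphi$ increases up to $t_*=(\beta/\gamma)^{1/(\beta-\gamma)}>1$ and then decreases to zero. Its maximum $\varphi_*$ lies in $(0,1)$. For the family of [4] it equals $(1-p)^{1-p}/(2-p)^{2-p}$.

**Lemma 2.** *If $p<1$, a kernel step from a feasible point satisfies $g^+\ge(1-\alpha\varphi_*)g$.*

*Proof*
Sum the last equation of (1) and use $\Delta x^T\Delta s=0$. □

Thus, for $p<1$, feasible runs with full steps converge at best linearly on every problem. Faster convergence needs $\alpha>1$.

**Lemma 3.** *Fix $\omega>0$. A kernel step satisfies*

$$w^+=\omega h(w/\omega)+\Delta x\Delta s,\qquad h(t)=t+a_1t^{1-\beta}-a_2t^{1-\gamma},\tag{2}$$

*where $a_1=\alpha(\mu/\omega)^\beta$ and $a_2=\alpha(\mu/\omega)^\gamma$. Every pair $a_1,a_2>0$ occurs, namely for*

$$\mu=\omega(a_1/a_2)^{1/(\beta-\gamma)},\qquad \alpha=a_2(\omega/\mu)^\gamma.\tag{3}$$

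*Moreover,*

$$t^2h''+(\beta+\gamma-1)th'+(1-\beta)(1-\gamma)h=\beta\gamma t,\tag{4}$$

$$th'\le(1-\gamma)h+\gamma t.\tag{5}$$

*Proof*
Relations (2) and (3) follow from (1). The operator on the left of (4) annihilates $t^{1-\beta}$ and $t^{1-\gamma}$, and maps $t$ to $\beta\gamma t$. Finally, $th'-(1-\gamma)h=\gamma t-(\beta-\gamma)a_1t^{1-\beta}$. □

## 3. A superlinear kernel step for IIPM

In this section $p\le1$ and the problem is nondegenerate.

### 3.1. Description of the Algorithm

Suppose that all products are close to $\omega$ and are to be moved to $\sigma\omega$, with $0<\sigma\le1$. We impose $h(1)=\sigma$ and $h'(1)=0$, which gives

$$a_1=\frac{\sigma+\gamma(1-\sigma)}{\beta-\gamma}>0,\qquad a_2=\frac{\sigma+\beta(1-\sigma)}{\beta-\gamma}>0.\tag{6}$$

> **Input:** a triple $(x,y,s)$ with $x,s>0$; a level $\omega>0$; a constant $C_1$; an accuracy $\varepsilon>0$.
>
> **while** $\omega>\varepsilon$ **do**
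> - $\sigma:=C_1\omega^{1/3}$ if $p<1$, and $\sigma:=C_1\omega$ if $p=1$;
> - compute $\mu,\alpha$ from (6) and (3);
> - take the kernel step with $\theta:=1-\sigma$;
> - $\omega:=\sigma\omega$;
>
> **end while**

Algorithm 1: Local phase with kernel steps only

### 3.2. Local convergence

Fix $\Gamma\ge0$. Let $\mathcal N(\omega)$ be the set of triples with $x,s>0$ and

$$\|r_b\|_\infty,\ \|r_c\|_\infty\le\Gamma\omega,\qquad \|w/\omega-e\|_\infty\le\tfrac12.$$

**Lemma 4.** *For small $\omega$, the inverse of the coefficient matrix of (1) is bounded on $\mathcal N(\omega)$, uniformly in $\omega$.*

*Proof*
Let $(x^*,s^*)$ be optimal and put $E=\|x-x^*\|+\|s-s^*\|$. The vectors $x-x^*$ and $s-s^*$ lie within $O(\omega)$ of the null space and the row space of $A$, respectively. Hence

$$x^Ts^*+s^Tx^*=x^Ts-(x-x^*)^T(s-s^*)=O(\omega)(1+E).$$

The left side controls the nonbasic part of $x$ and the basic part of $s$. These, with the residuals, determine the other variables linearly. So $E=O(\omega)(1+E)$, and therefore $E=O(\omega)$. At $(x^*,s^*)$ the matrix is nonsingular by nondegeneracy. □

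**Theorem 5.** *There are $C_1,\bar\omega>0$, depending on $p,q,\Gamma$ and the problem, with the following property. Start Algorithm 1 in $\mathcal N(\omega_0)$, with $\omega_0\le\bar\omega$ and $\|w^0/\omega_0-e\|_\infty\le\sqrt{\omega_0}$. Then its $k$th iterate lies in $\mathcal N(\omega_k)$, where*

$$\omega_{k+1}=C_1\omega_k^{4/3}\quad(p<1),\qquad \omega_{k+1}=C_1\omega_k^2\quad(p=1).$$

*In particular, these orders are attainable.*

*Proof*
Take a point of $\mathcal N(\omega)$ and put $\epsilon=\|w/\omega-e\|_\infty$. By (6), $h$ is bounded and $h''=O(\gamma+\sigma)$ on $[1/2,3/2]$. The right side of (1) is $O(\omega)$. Taylor's formula and Lemma 4 give a constant $C_2\ge1$, independent of $\sigma\in(0,1]$, such that

$$|h(w_i/\omega)-\sigma|+\frac{|\Delta x_i\Delta s_i|}{\omega}\le C_2\big((\gamma+\sigma)\epsilon^2+\omega\big)=:\sigma\epsilon^+.\tag{7}$$

By (2), $\|w^+/(\sigma\omega)-e\|_\infty\le\epsilon^+$. Set $C_1=4C_2^2$. Take $\bar\omega$ so small that Lemma 4 applies, $\sigma\le1/2$, and $\sqrt{\bar\omega}\le1/(2C_2)$.

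If $p<1$ and $\epsilon\le\sqrt\omega$, then $\epsilon^+\le3C_2\omega/\sigma\le\sqrt{\sigma\omega}$. If $p=1$ and $\epsilon\le1/(2C_2)$, then $\gamma=0$ and $\epsilon^+\le C_2\epsilon^2+C_2/C_1\le1/(2C_2)$. In both cases the hypothesis is reproduced and $\epsilon^+\le1/2$.

The residuals are multiplied by $\sigma$. For $0\le\vartheta\le1$, (7) yields

$$(x+\vartheta\Delta x)(s+\vartheta\Delta s)\ge(1-\vartheta)w+\tfrac12\vartheta\sigma\omega e>0,$$

so no variable changes sign along the step. □

The iterates of [4] and [12] have residuals proportional to $\mu$. Once $\mu$ is small, centering one of them accurately enough provides a start for Theorem 5.

## 4. Analysis of the attainable order

### 4.1. A family of problems

For $\xi\in[0,1]^N$, let $S=(\xi e^T-e\xi^T)/N$ and consider the problem with $n=2N$ variables

$$(\mathrm P_\xi)\quad\min\{e^Tu:\ z-Su=e,\ u\ge0,\ z\ge0\}.$$

We call $\xi_l$ the *label* of coordinate $l$. Since $S$ is skew-symmetric, feasible pairs have the form $x=(u,e+Su)$, $s=(e+Su',u')$. The problem and its dual are strictly feasible. The optimum $x^*=(0,e)$, $s^*=(e,0)$ is nondegenerate, with the identity as basis.

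Exchanging $u$ and $u'$ exchanges the two halves of $xs$. By uniqueness, a feasible point whose two halves of $xs$ agree has $u=u'$. Uniqueness in (1) shows that kernel steps preserve this symmetry. From now on all iterates are feasible and symmetric, and we write $w=uz\in\mathbb R^N$. Then

$$g=\frac{e^Tu}N,\qquad 0<w_l\le Ng,\qquad z_l=\zeta+\xi_lg,\qquad \zeta:=1-\frac{\xi^Tu}N\in[1-g,1].$$

On these iterates the constants of Theorem 5 depend only on $p,q$. Indeed, $\|S\|_\infty\le1$, and $z-u\ge e/2$ on $\mathcal N(\omega)$ for $\omega\le1/9$. Hence $\|\Delta z\|_\infty\le\|\Delta u\|_\infty\le2\|z\Delta u+u\Delta z\|_\infty$, which replaces Lemma 4.

### 4.2. Some technical lemmas

Below, $\xi$ also denotes a scalar label in $[0,1]$.

**Lemma 6.** *Along a run with gaps below one, $w_l^{k+1}=F_k(w_l^k,\xi_l)$, where*

$$F_k(w,\xi)=\lambda w\big(2-\lambda-\alpha_k\varphi(w/\mu_k)\big),\qquad \lambda=\lambda_k(\xi)=\frac{\zeta_{k+1}+\xi g_{k+1}}{\zeta_k+\xi g_k}.\tag{8}$$

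*Furthermore,*

$$\lambda_k'=-\frac{g_k\zeta_{k+1}-g_{k+1}\zeta_k}{(\zeta_k+\xi g_k)^2},\qquad \lambda_k''=-\frac{2g_k\lambda_k'}{\zeta_k+\xi g_k}.\tag{9}$$

*Proof*
Dividing the last equation of (1) by $w_l$ gives $u_l^+/u_l+z_l^+/z_l=2-\alpha\varphi(w_l/\mu)$. Since $z_l^+/z_l=\lambda_k(\xi_l)$, we obtain (8). Differentiation gives (9). □

Define the *spread* $D=\max_lw_l-\min_lw_l$ and, if $D>0$, the *profile* $f=(w-w_1e)/D$. In the rest of this section the problem is fixed, and asymptotic notation refers to a sequence of steps or runs.

**Lemma 7.** *Let $p\ne1$. Consider a sequence of steps with $g\to0$ and $g^+=o(g)$, whose initial profiles converge to a vector with $\nu\ge4$ distinct entries.*

*(i) If $p<1$ and $g^{3/2}=o(D)$, then along a subsequence $D^+=\Omega(D^2/g)$, and the new profiles converge to a vector with at least $\nu/2$ distinct entries.*

*(ii) If $p>1$ and $g^2=o(D)$, then along a subsequence $D^+=\Omega(D)$, and the new profiles converge to a vector with $\nu$ distinct entries.*

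*Proof*
Apply Lemma 3 with $\omega=g$, and put $t_l=w_l/g\in(0,N]$. As $\Delta u$ and $\Delta z$ are $O(g)$, we have $w_l^+/g=h(t_l)+O(g)$. Hence $h(t_l)\to0$ for every $l$.

We claim that $\epsilon:=D/g\to0$. Otherwise, along a subsequence, the $t_l$ have at least four distinct limits, at least three of them positive. Normalize $(1,a_1,a_2)$ to unit length and pass to a limit. This gives a combination of $t,t^{1-\beta},t^{1-\gamma}$ with three positive zeros. The combination is nontrivial: the only exponents that can coincide are $1$ and $1-\beta$, and their coefficients are both nonnegative. This contradicts Descartes' rule of signs for real exponents.

The $t_l$ have mean one, so they all tend to one. Put $\kappa=h'(t_1)$. The function $h$ solves the fixed linear equation (4) with data $h(t_1)=o(1)$, $h'(t_1)=\kappa$. Therefore $h''=\beta\gamma+o(1)+O(|\kappa|)$ on the interval spanned by the $t_l$. Taylor's formula gives

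$$\frac{w_l^+-w_1^+}g=\kappa\epsilon f_l+\tfrac12\beta\gamma\epsilon^2f_l^2+o(|\kappa|\epsilon+\epsilon^2)+O(g).\tag{10}$$

In case (i), $g=o(\epsilon^2)$ and $\beta\gamma>0$. Divide (10) by $|\kappa|\epsilon+\epsilon^2$. Along a subsequence, the right side tends to a nonconstant polynomial of degree at most two in $\lim f_l$. Such a polynomial takes each value at most twice, which proves (i).

In case (ii), (5) gives $\kappa\le\gamma+o(1)$, where $\gamma<0$. Also $g=o(\epsilon)$. So the linear term dominates in (10), which proves (ii). □

### 4.3. Upper bound for the order

**Theorem 8.** *Consider $(\mathrm P_\xi)$ with $\xi_l=l/N$.*

*(i) If $p<1$ and $\rho>4/3$, there is an $N$, depending only on $\rho$, for which $\rho$ is not attainable.*

*(ii) If $p=1$ and $N=2$, no $\rho>2$ is attainable.*

*(iii) If $p>1$ and $N=4$, no $\rho>1$ is attainable.*

*Proof*
Suppose that $\rho$ is attainable, and take the corresponding runs from centers with $g_0\to0$. We pass to subsequences finitely many times.

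In the first step, put $B=\alpha_0\varphi(g_0/\mu_0)$ and $\lambda_l=\lambda_0(\xi_l)$. Since $\lambda_l\to1$ and $w_l^1=o(g_0)$, (8) forces $B\to1$. By (8) and (9),

$$w_l^1-w_j^1=g_0(\lambda_l-\lambda_j)(2-B-\lambda_l-\lambda_j)=(1+o(1))\,g_0^2(\xi_l-\xi_j).$$

So $D_1=\Theta(g_0^2)$, and the limit profile has $N$ distinct entries. As $D_1\le Ng_1=O(g_0^\rho)$, this proves (ii).

For (iii), repeated use of Lemma 7(ii) gives $D_k=\Omega(g_0^2)$ for every fixed $k\ge1$. But $D_k\le Ng_k=O(g_0^{\rho^k})$, which is a contradiction once $\rho^k>2$.

For (i), define $\pi_1=2/\rho<3/2$ and $\pi_{k+1}=(2\pi_k-1)/\rho$. As long as $1\le\pi_k<3/2$, we have

$$\tfrac32-\pi_{k+1}\ge\tfrac32\big(\tfrac32-\pi_k\big).$$

Hence there is a first index $K$ with $\pi_K<1$. Take $N=2^{K+1}$.

We claim that, for $1\le k\le K$, $D_k=\Omega(g_k^{\pi_k})$ and the limit profile has at least $2^{K+2-k}$ distinct entries. This holds for $k=1$ because $g_0=\Omega(g_1^{1/\rho})$. If it holds for some $k<K$, then Lemma 7(i) applies, since $\pi_k<3/2$. It gives the assertion on the profile, and

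$$D_{k+1}=\Omega(g_k^{2\pi_k-1})=\Omega(g_{k+1}^{\pi_{k+1}}).$$

For $k=K$ the claim contradicts $D_K\le Ng_K$. □

Theorems 5 and 8 establish the table in Section 1.

## 5. Iteration Bound

Theorem 8 concerns a rate that holds at every step. A method might still hope to do better on average, by using some steps to prepare a cancellation in a later one. We now bound the total progress of a run.

In this section $p<1$, and all gaps are at most a small constant $\sigma_0=\sigma_0(p,q)$. Step $k$ leads from $w^k$ to $w^{k+1}$. It is *fast* if $w^{k+1}\le\sigma_0w^k$, and *slow* otherwise. The constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $p,q$. They do not depend on $\sigma_0$, which we decrease finitely many times.

### 5.1. Fast and slow steps

By (8) and (9), every step has $|\lambda_k-1|\le3\sigma_0$ on $[0,1]$. A fast step also has

$$-\lambda_k'\asymp g_k,\qquad|\lambda_k''|\lesssim g_k^2.\tag{11}$$

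Put $\hat\mu=t_*\mu_k$, $\hat\alpha=\varphi_*\alpha_k$ and

$$\Phi(t)=\frac{\varphi(t_*t)}{\varphi_*}=\frac{\beta t^{-\gamma}-\gamma t^{-\beta}}{\beta-\gamma},\qquad H(t,\lambda,\hat\alpha)=\lambda t\big(2-\lambda-\hat\alpha\Phi(t)\big).$$

Then $F_k(w,\xi)=\hat\mu H(w/\hat\mu,\lambda_k(\xi),\hat\alpha)$. At $(1,1,1)$ we have $H_t=0$, $H_{tt}=\beta\gamma$ and $H_\lambda=-1$. By continuity and the implicit function theorem, there are $\eta_1,\eta_2\in(0,1/4]$ such that the following hold whenever $|\lambda-1|,|\hat\alpha-1|\le\eta_2$:

- $H_{tt}\ge\beta\gamma/2$ and $H_\lambda\le-1/2$ for $|t-1|\le2\eta_1$;
- the equation $H_t=0$ has a smooth solution $t(\lambda,\hat\alpha)$ with $|t-1|\le\eta_1$.

Decreasing $\eta_2$, we may also assume that $\Phi(t)\ge1-2\eta_2$ implies $|t-1|\le\eta_1$. Let $\sigma_0\le\eta_2/10$. A fast step is called *critical* if $\hat\alpha\le1+\eta_2$, and *regular* otherwise.

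**Lemma 9.** *Let step $k$ be critical and write $F=F_k$. Then $|w_l^k/\hat\mu-1|\le\eta_1$ for all $l$, so $\hat\mu\asymp g_k$. For $w\in Q_k:=\hat\mu[1-2\eta_1,1+2\eta_1]$ and $\xi\in[0,1]$,*

$$F_{ww}\asymp1/g_k,\qquad|F_w|\lesssim1,\qquad|F_{w\xi}|\lesssim g_k,\qquad|F_{\xi\xi}|\lesssim g_k^3.$$

*The critical point $P_k(\xi)\in Q_k$ of $F(\cdot,\xi)$ and its critical value $R_k(\xi)$ satisfy*

$$R_k'\asymp g_k^2,\qquad|P_k'|\lesssim g_k^2,\qquad|P_k''|+|R_k''|\lesssim g_k^3.$$

*Proof*
For any fast step, (8) gives

$$|\hat\alpha\Phi(w/\hat\mu)-1|\le5\sigma_0\tag{12}$$

at every $w=w_l^k$. As $\Phi\le1$, it follows that $\hat\alpha\ge1-\eta_2$. For a critical step, (12) also gives $\Phi(w_l^k/\hat\mu)\ge1-2\eta_2$, which proves the first assertion. The estimates follow from (11) and the chain rule, using $P_k=\hat\mu\,t(\lambda_k,\hat\alpha)$ and $R_k'=\hat\mu H_\lambda\lambda_k'$. □

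**Lemma 10.** *Let step $k$ be regular and write $F=F_k$. The numbers $w_l^k$ lie in a union of two intervals on which, for all $\xi\in[0,1]$, $|F_w|\gtrsim1$ and $|F_\xi|\lesssim g_kw$.*

*Proof*
Since $\Phi$ is unimodal, (12) defines two intervals. On them $0<\Phi\le(1+\eta_2/2)/(1+\eta_2)<1$.

The function $t\Phi'/\Phi$ vanishes only at $t=1$. It tends to $+\infty$ as $t$ decreases to the zero of $\Phi$, and to $-\gamma$ at infinity. Hence $|t\Phi'/\Phi|\gtrsim1$ on the two intervals, where $t=w/\hat\mu$. Now

$$F_w=\lambda\Big(2-\lambda-\hat\alpha\Phi-\hat\alpha\Phi\,\frac{t\Phi'}\Phi\Big),\qquad F_\xi=\lambda'w(2-2\lambda-\hat\alpha\Phi),$$

and $|2-\lambda-\hat\alpha\Phi|\le8\sigma_0$. Both estimates follow for small $\sigma_0$. □

**Lemma 11.** *For any step and any $\xi$, the half-line $(0,\infty)$ splits into at most three intervals such that, for $w<w'$ in the same interval,*

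$$|F_k(w',\xi)-F_k(w,\xi)|\gtrsim(w'-w)^3/w'^2.$$

*Proof*
The derivative $f(t)=\partial_wF_k(t,\xi)$ is $\lambda(2-\lambda)$ plus a combination of $t^{-\beta}$ and $t^{-\gamma}$. It has at most two positive zeros, which define the intervals. It also satisfies

$$t^2f''+(1+\beta+\gamma)tf'+\beta\gamma f=\beta\gamma\lambda(2-\lambda)\gtrsim1.$$

Multiply this identity by a fixed nonnegative smooth bump function, rescaled to $I=[w,w']$, and integrate by parts. We obtain $|I|\lesssim(w'/|I|)^2\int_I|f|$. Since $f$ does not change sign on $I$, this is the claim. □

### 5.2. Exclusion of labels

Assume now that distinct labels differ by at least $1/n$. If step $k$ is critical, put

$$U_k(l)=|w_l^k-P_k(\xi_l)|.$$

In every other case, including the last iterate of the run, put $P_k\equiv0$ and $U_k(l)=Ng_k$. Thus $|w_l^k-P_k(\xi_l)|\le U_k(l)$ always holds. Let $V_k=U_k^2/g_k$. For a critical step, Lemma 9 gives

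$$|w_l^{k+1}-R_k(\xi_l)|\lesssim V_k(l).\tag{13}$$

**Lemma 12.** *Let $L=C_0n^4$, with $C_0=C_0(p,q)$ large enough. If step $k$ is fast, then all coordinates, except those carrying one label, satisfy*

$$g_k^2\le L\max\{V_k,\ U_{k+1}\}.\tag{14}$$

*If steps $k$ and $k+1$ are fast, then all coordinates, except those carrying at most two labels, satisfy*

$$g_k^4\le L\max\{V_k^2,\ V_kU_{k+1},\ g_{k+1}U_{k+2}\}.\tag{15}$$

*Proof*
If step $k$ is regular, then $V_k\ge g_k$ and both inequalities hold. So let step $k$ be critical.

At a coordinate violating (14), relation (13) gives $|R_k(\xi_l)-P_{k+1}(\xi_l)|\lesssim g_k^2/L$. By Lemma 9 and $g_{k+1}\le\sigma_0g_k$, we have $(R_k-P_{k+1})'\gtrsim g_k^2$. For large $C_0$ this is incompatible with violations at two distinct labels.

Suppose next that three coordinates with distinct labels violate (15). Each has $V_k<g_k^2/\sqrt L$. By (13) and $R_k'\asymp g_k^2$, any two of them satisfy

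$$|w_l^{k+1}-w_j^{k+1}|\gtrsim g_k^2|\xi_l-\xi_j|.\tag{16}$$

The left side is at most $Ng_{k+1}$, so $g_k^2\lesssim n^2g_{k+1}$. At the three coordinates we therefore have

$$V_k\lesssim\frac{g_{k+1}}{\sqrt{C_0}},\qquad U_{k+2}\lesssim\frac{g_k^2}{C_0n^2}.\tag{17}$$

*Case 1: step $k+1$ is regular.* Two of the three products $w^{k+1}$, with indices $l,j$, lie in the same interval of Lemma 10. By (16), their images under $F_{k+1}(\cdot,\xi_l)$ differ by $\gtrsim g_k^2|\xi_l-\xi_j|$.

Since $g_{k+1}w_j^{k+1}\lesssim\sigma_0^2g_k^2$, replacing $\xi_l$ by $\xi_j$ changes the image of $w_j^{k+1}$ by $\lesssim\sigma_0^2g_k^2|\xi_l-\xi_j|$. The same bound holds for $|P_{k+2}(\xi_l)-P_{k+2}(\xi_j)|$. Hence

$$U_{k+2}(l)+U_{k+2}(j)\gtrsim g_k^2/n,$$

which contradicts (17) for large $C_0$.

*Case 2: step $k+1$ is critical.* By (13), (17) and Lemma 9, $R_k$ maps the three labels into $Q_{k+1}$. Being monotone, it maps the interval they span into $Q_{k+1}$. On that interval define

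$$G(\xi)=F_{k+1}(R_k(\xi),\xi)-P_{k+2}(\xi).$$

With $F=F_{k+1}$,

$$G''=F_{ww}R_k'^2+2F_{w\xi}R_k'+F_{\xi\xi}+F_wR_k''-P_{k+2}''.$$

The first term is $\gtrsim g_k^4/g_{k+1}$. The others have absolute value $\lesssim g_k^3\le\sigma_0g_k^4/g_{k+1}$. So $G''\gtrsim g_k^4/g_{k+1}$.

On $Q_{k+1}$ we have $|F_w|\lesssim|w-P_{k+1}|/g_{k+1}$. With (13) and the failure of (15), this gives at each of the three labels

$$|G|\lesssim U_{k+2}+\frac{V_k(U_{k+1}+V_k)}{g_{k+1}}\lesssim\frac{g_k^4}{Lg_{k+1}}.$$

The second divided difference of $G$ at these labels is thus $\lesssim n^2g_k^4/(Lg_{k+1})$. For large $C_0$ this contradicts the bound on $G''$. □

### 5.3. A recurrence

The next lemma extracts the exponent $4/3$ from (14) and (15).

**Lemma 13.** *Let $r\ge1$, $L\ge1$, $0<g_k\le1$ and $0<D_k\le U_k$ for $0\le k\le r$, and put $V_k=U_k^2/g_k$. Suppose that (14) and (15) hold for $k\le r-2$, and that*

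$$D_{k+1}\ge\frac{D_kU_k}{Lg_k}\qquad(k<r).\tag{18}$$

*Then $\ln(L^4/D_r)\le\frac32\left(\frac43\right)^r\ln(L^4/D_0)$.*

*Proof*
Define $T_0=D_0$ and $T_{k+1}=T_kU_k/(Lg_k)$, so that $T_k\le D_k\le U_k$. Put

$$\ell=\ln L,\qquad t_k=\ln T_k,\qquad d_k=\ln(U_k/T_k)\ge0,\qquad\chi_k=2\ln g_k-t_{k+1}-2\ell.$$

Then $t_{k+1}=2t_k+d_k-\ln g_k-\ell$, or equivalently

$$3t_{k+1}=4t_k+2d_k-\chi_k-4\ell.\tag{19}$$

We also have $\ln V_k=t_{k+1}+d_k+\ell$ and $\ln(g_{k+1}U_{k+2})=2t_{k+1}+d_{k+1}+d_{k+2}-\ell$. For $k\le r-2$, (14) and (15) therefore imply

$$\chi_k\le\max\{d_k,d_{k+1}\},\qquad2\chi_k\le\max\{2d_k,\ d_k+d_{k+1},\ d_{k+1}+d_{k+2}\}.$$

Split $d_k=d_k'+d_k''$, where $d_k''=\min\{d_{k-1},d_k\}$ and $d_{-1}=0$. We claim that

$$\chi_k\le d_k+\tfrac12d_{k+1}'+\tfrac12d_{k+2}''.\tag{20}$$

If $d_{k+1}\le d_k$, then $\chi_k\le d_k$. Otherwise

$$2\chi_k\le d_{k+1}+\min\{d_{k+1},\max\{d_k,d_{k+2}\}\}\le d_{k+1}+d_k+d_{k+2}'',$$

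which is (20), since then $d_{k+1}=d_k+d_{k+1}'$.

For $k\le r-1$, define

$$\Pi_k=t_k+\tfrac16d_k'+\tfrac29d_k''+\tfrac16d_{k+1}''-4\ell.$$

For $k\le r-2$, (19) and (20) give

$$3\Pi_{k+1}\ge4t_k+d_k'+d_k''+\tfrac23d_{k+1}''-16\ell\ge4\Pi_k.$$

Moreover, $\Pi_0\ge t_0-4\ell$ and $\Pi_k\le t_k+\frac12d_k-4\ell$. As $g_{r-1}\le1$, we conclude that

$$t_r-4\ell\ge2t_{r-1}+d_{r-1}-5\ell\ge2\Pi_{r-1}\ge2\left(\tfrac43\right)^{r-1}(t_0-4\ell).$$

The result follows from $D_r\ge T_r$. □

### 5.4. The bound

Given $K\ge1$, let $M=3K+1$, $J=3^K+1$ and $N=MJ$. Index the coordinates by $(i,j)\in\{1,\dots,M\}\times\{1,\dots,J\}$. For $0<\tau\le1/2$ and $0<g_0\le\sigma_0$, define a problem and a feasible starting point by

$$\xi_{ij}=\frac iM,\qquad w_{ij}^0=g_0\Big(1+\tau\,\frac{2j-J-1}{Jn}\Big).\tag{21}$$

This point has normalized gap $g_0$ and satisfies $\|x^0s^0/g_0-e\|_2\le\tau$.

**Theorem 14.** *Let $p<1$. There are $\sigma_0,C>0$, depending only on $p,q$, with the following property. Consider any run of $k\le K$ steps from (21) whose gaps stay at most $\sigma_0$. If $k_0$ of its steps are slow, then*

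$$\ln\frac1{g_k}\le C\,4^{k_0}\Big(\frac43\Big)^k\ln\frac n{\tau g_0}.$$

*Proof*
Lemma 12 excludes at most $3K$ labels over the whole run. Fix a remaining label $\xi$, and consider its $J$ coordinates.

At each step, divide these coordinates into at most three classes according to their current products. Use the two sides of the critical point for a critical step, the intervals of Lemma 10 for a regular step, and those of Lemma 11 for a slow step. Since $J>3^K$, two coordinates share a class at every step.

Let $D_i$ be the distance between their products at iterate $i$, and let $U_i$ be the larger of their two values $U_i(l)$. Then $D_i\le U_i$ and $D_0\ge\tau g_0/n^2$. Inequalities (14) and (15) remain true for these maxima.

In a critical step, $|F_w|\asymp|w-P_i|/g_i$, and both products lie on the same side of $P_i$. Integration gives $D_{i+1}\gtrsim D_iU_i/g_i$. In a regular step, $D_{i+1}\gtrsim D_i=D_iU_i/(Ng_i)$. Enlarging $C_0$ if necessary, we obtain (18) for every fast step. In a slow step, Lemma 11 and $w_l^i\le N$ give $D_{i+1}\ge D_i^3/L$.

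Put $E_i=\ln(L^4/D_i)>0$. A slow step multiplies $E_i$ by at most $3$. By Lemma 13, a maximal block of $r$ fast steps multiplies it by at most $\frac32(\frac43)^r$. There are at most $k_0+1$ such blocks, so

$$E_k\le3^{k_0}\Big(\frac32\Big)^{k_0+1}\Big(\frac43\Big)^{k-k_0}E_0\le\frac32\,4^{k_0}\Big(\frac43\Big)^kE_0.$$

Finally, $D_k\le Ng_k$ gives $\ln(1/g_k)\le E_k$, and $E_0\le\ln\big(C_0^4n^{18}/(\tau g_0)\big)$. □

We now count the steps needed to multiply the number of correct digits by $\Lambda$.

**Corollary 15.** *Let $p<1$ and $\Lambda\ge2$. Take (21) with $K=\lceil\log_{4/3}\Lambda\rceil$ and $\tau=\sqrt{g_0}$, where $g_0\le1/n$ is below a sufficiently small constant depending on $p,q$. Every run that has gaps at most $\sigma_0$, has $k_0$ slow steps, and reaches $g\le g_0^\Lambda$ takes at least*

$$\log_{4/3}\Lambda-5k_0-O(1)$$

*steps, where the constant depends only on $p,q$. Algorithm 1 reaches this gap in at most $\log_{4/3}\Lambda+4$ steps, all of them fast.*

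*Proof*
Runs with more than $K$ steps satisfy the lower bound trivially. For the others, apply Theorem 14, using $\ln(n/(\tau g_0))\le\frac52\ln(1/g_0)$ and $\log_{4/3}4<5$.

Theorem 5 applies with $\omega_0=g_0$, and its constants are independent of $N$ by Section 4.1. For small $g_0$ it gives

$$g_k\le C_1^3\omega_k=(C_1^3g_0)^{(4/3)^k}\le g_0^{(4/3)^k/2}.$$

Each step multiplies each product by at most $3C_1g_0^{1/3}\le\sigma_0$. □

For $p=1$, the same computation shows that $\log_2\Lambda+2$ steps suffice on these instances.

## 6. Concluding Remarks

For the directions of [4] with $p<1$, full steps from a feasible point cannot improve on linear convergence. Longer steps can, and on nondegenerate problems the best order they guarantee locally is exactly $4/3$, however close $p$ is to one. In the range $p>1$ proposed in [4], no order above one can be guaranteed.

Switching among finitely many kernels with $p<1$ does not help. In Theorem 8(i) one passes to a subsequence on which each step uses a fixed kernel. In Theorem 14 one takes the worst of finitely many constants.

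These results concern kernel steps alone, with a common primal-dual step length, and they say nothing about the factor $n$ in the global bound. Two questions remain open. One is whether the term $5k_0$ in Corollary 15 can be removed, that is, whether frequent slow steps can raise the average order above $4/3$. The other is the exact order over all problems, including degenerate ones. For $p<1$ it is at most $4/3$ by Theorem 8, but our proof of attainability uses nondegeneracy.
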